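# A FIXED POINT THEOREM FOR CONTINUOUS ASYMPTOTICALLY PSEUDO-CONTRACTIVE MAPPINGS ON BOUNDED CLOSED CONVEX SETS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every continuous asymptotically pseudo-contractive self-mapping of a nonempty bounded closed convex subset of a real Hilbert space has a fixed point. No Lipschitz, compactness, asymptotic regularity or summability condition is required. In particular, the Goebel–Kirk theorem holds on such sets for asymptotically $k$-strict pseudo-contractive mappings, for every $k<1$. For uniformly continuous mappings, we prove the fixed point theorem and the demiclosedness principle on bounded closed convex subsets of any uniformly convex Banach space. Both existence theorems hold for commutative semigroups. A Lipschitzian example in $\ell_2$ shows that they fail for mappings which are asymptotically pseudo-contractive only in the intermediate sense.

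*2020 Mathematics Subject Classification.* 47H10, 47H05, 47H09, 47H20.

*Key words and phrases.* Asymptotically pseudo-contractive mapping, fixed point, maximal monotone operator, ultrapower, equilibrium problem.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and write $F(T)$ for the fixed point set of a mapping $T:C\to C$. The mapping is *asymptotically nonexpansive* if $\|T^nx-T^ny\|\le k_n\|x-y\|$ for all $x,y\in C$, where $k_n\to1$. The theory of this class rests on the theorem of Goebel and Kirk [8]: if $C$ is bounded, then $F(T)\ne\emptyset$. Their theorem holds in every uniformly convex Banach space.

Two larger classes have been widely studied. A mapping $T$ is *asymptotically $k$-strict pseudo-contractive*, where $0\le k<1$, if there is a nonnegative sequence $\gamma_n\to0$ with

$$\|T^nx-T^ny\|^2\le(1+\gamma_n)\|x-y\|^2+k\|(I-T^n)x-(I-T^n)y\|^2 \tag{1.1}$$

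for all $x,y\in C$ (see [12, 15]). Following Schu [18], $T$ is *asymptotically pseudo-contractive* if there is a sequence $k_n\to1$ with

$$\langle T^nx-T^ny,x-y\rangle\le k_n\|x-y\|^2\quad\text{for all }x,y\in C. \tag{1.2}$$

Condition (1.1) implies (1.2) with $k_n=1+\gamma_n/2$.

Convergence theorems for these classes usually take the existence of a fixed point as a hypothesis (see, e.g., [4, 12, 17]). For instance, Wang and Su [19] consider a mapping $S$ satisfying (1.1) and the solution set

$$EP(F)=\{x\in C:F(x,y)\ge0\text{ for all }y\in C\}$$

of an equilibrium problem. They approximate a point of $F(S)\cap EP(F)$, assuming that there is one. They recall that boundedness of $C$ guarantees a fixed point of a nonexpansive mapping, but give no such statement for the class they study.

The existence results known to us need additional assumptions. Schu [18] works with completely continuous mappings. The closest result is that of Zhou [22], who obtained a fixed point under (1.2) when $C$ is bounded and $T$ is both uniformly Lipschitzian and uniformly asymptotically regular, that is,

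$$\sup_n\operatorname{Lip}(T^n)<\infty,\qquad \lim_{n\to\infty}\sup_{x\in C}\|T^{n+1}x-T^nx\|=0. \tag{1.3}$$

The second condition fails even for a nontrivial rotation of a disc. Fixed point theorems for uniformly Lipschitzian mappings reach (1.1) only for small $k$. Indeed, (1.1) gives the asymptotic Lipschitz bound $(1+k)/(1-k)$, while the sharp threshold for those theorems is $\pi/2$ (see the preprint [16]).

This paper removes both conditions in (1.3). We prove the following statements for bounded $C$.

1. Every continuous $T:C\to C$ satisfying (1.2) has a fixed point (Theorem 3.1). To our knowledge, this is new already for the full class (1.1).
2. For uniformly continuous $T$, the same holds in every uniformly convex Banach space, and $I-T$ is demiclosed at zero (Theorem 4.1). This contains the Goebel–Kirk theorem and, on bounded sets, the demiclosedness principles of Xu [21] for asymptotically nonexpansive mappings and of Zhou [22].
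3. Statement 1 becomes false if an exponentially small additive error is allowed in (1.2), even for Lipschitzian $T$ (Example 3.5). In contrast, by Kirk's theorem [13], vanishing additive errors are harmless for continuous mappings in the asymptotically nonexpansive setting.

We pass to infinite powers of $T$ in an ultrapower, as was done for asymptotically nonexpansive mappings by Kirk, Martinez Yañez and Shin [14] and by Wiśnicki [20]. The new difficulty is that the powers of $T$ need not be equicontinuous. Their limits are therefore multivalued, and the usual argument that commuting mappings preserve each other's fixed points is unavailable. Steps 2–6 of the proof of Theorem 3.1 replace that argument.

## 2. Preliminaries

We use the following notation.

1. Weak and strong convergence are written $\rightharpoonup$ and $\to$.
2. $\mathcal U$ is a fixed free ultrafilter on $\mathbb N$.
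3. $\widetilde E$ is the ultrapower of a real Banach space $E$. The class of a bounded sequence $\mathbf x=(x_i)$ is $[\mathbf x]=[x_i]$, and its norm is $\lim_{\mathcal U}\|x_i\|$.

If $E$ is a Hilbert space, or is uniformly convex, then so is $\widetilde E$. If $C\subset E$ is bounded, closed and convex, then so is $\widetilde C=\{[\mathbf x]:\mathbf x\in C^{\mathbb N}\}$; see [1]. Representatives of points of $\widetilde C$ are always taken in $C^{\mathbb N}$.

For $T:C\to C$, let $\kappa(T)$ be the least $\kappa\ge1$ with the following property: for all $x,y\in C$ there is a normalized duality functional $j$ of $x-y$ such that

$$\langle Tx-Ty,j\rangle\le\kappa\|x-y\|^2.$$

Put $\kappa(T)=\infty$ if there is no such number. In a Banach space, (1.2) is understood as $\kappa(T^n)\to1$. If $\kappa=\kappa(T)<\infty$, then pairing with $j$ gives

$$(1+\lambda-\lambda\kappa)\|x-y\|\le\|x-y+\lambda((x-Tx)-(y-Ty))\|\quad(\lambda>0). \tag{2.1}$$

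Conversely, (2.1) with $\kappa=1$ implies $\kappa(T)=1$, by Kato's lemma [11].

**Lemma 2.1** ([7]). *Let $C$ be a nonempty closed convex subset of a Banach space, and let $T:C\to C$ be continuous with $\kappa=\kappa(T)<2$. For each $z\in C$ there is a unique $Jz\in C$ with $2Jz=z+TJz$.*

This is Deimling's fixed point theorem for the continuous strong pseudo-contraction $y\mapsto(z+Ty)/2$. Clearly $F(J)=F(T)$. By (2.1) with $\lambda=1$,

$$(2-\kappa)\|Jz-y\|\le\|z-2y+Ty\|\quad(y,z\in C). \tag{2.2}$$

In particular, $J$ is $(2-\kappa)^{-1}$-Lipschitzian.

**Lemma 2.2** ([9, 3]). *Let $C$ be a nonempty bounded closed convex subset of a uniformly convex Banach space.*

(a) *The fixed point set of every nonexpansive $V:C\to C$ is nonempty, closed and convex.*

(b) *For each $\varepsilon>0$ there is $\delta>0$ such that every nonexpansive $V:C\to C$ satisfies*
$$\overline{\operatorname{co}}\{x\in C:\|x-Vx\|\le\delta\}\subset\{x\in C:\|x-Vx\|\le\varepsilon\}.$$

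**Lemma 2.3** ([10, 6]). *Let $K$ be a nonempty bounded closed convex subset of a Hilbert space $H$.*

(a) *If $B:K\to H$ is continuous and monotone, there is $p\in K$ with $\langle Bp,x-p\rangle\ge0$ for all $x\in K$.*

(b) *If $B:K\to H$ is monotone, there is $p\in K$ with $\langle Bx,x-p\rangle\ge0$ for all $x\in K$.*

**Lemma 2.4** (see [2]). *A monotone operator $A$ on a Hilbert space is maximal monotone if $I+A$ is onto. A maximal monotone operator $A$ has the following properties.*

(a) *Its values are closed and convex. If $a_n\in Ax_n$, $x_n\to x$ and $a_n\rightharpoonup a$, then $a\in Ax$.*

(b) *If its domain is bounded, then $A^{-1}0$ is nonempty, closed and convex. For each $u$, the points $(I+\lambda A)^{-1}u$ then converge strongly, as $\lambda\to\infty$, to the point of $A^{-1}0$ nearest to $u$.*

Let $(G,+)$ be a commutative semigroup, and let $\mathcal T=\{T_s:s\in G\}$ be self-mappings of $C$ with $T_{s+t}=T_sT_t$. Put $\kappa_s=\kappa(T_s)$ and $F(\mathcal T)=\bigcap_sF(T_s)$. We call $\mathcal T$ an *asymptotically pseudo-contractive semigroup* if all the sets

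$$G_m=\Big\{s\in G:\ \kappa_s\le1+\tfrac1{2m}\ \text{ and }\ \kappa_{s+t}\le1+\tfrac1{2m}\text{ for all }t\in G\Big\},\quad m\ge1,$$

are nonempty. The powers of an asymptotically pseudo-contractive mapping form such a semigroup.

The sets $G_m$ decrease, and $G_m+G\subset G_m$. We write $s\to\infty$ for limits along the filter base $\{G_m\}$. When the mappings are continuous and $s\in G_1$, we write $J_s$ for the mapping associated with $T_s$ by Lemma 2.1.

The next lemma is the last step of both existence proofs.

**Lemma 2.5.** *Let $C$ be a nonempty bounded closed convex subset of a uniformly convex Banach space. Let $\mathcal T$ be an asymptotically pseudo-contractive semigroup of continuous self-mappings of $C$. Then $F(\mathcal T)$ is closed and convex. If a sequence $(p_i)$ in $C$ satisfies*

$$\lim_{s\to\infty}\ \lim_{i,\mathcal U}\|J_sp_i-p_i\|=0, \tag{2.3}$$

*then its weak limit along $\mathcal U$ belongs to $F(\mathcal T)$.*

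*Proof.* Put $Z=\{z\in C:J_sz\to z\text{ as }s\to\infty\}$ and fix $u\in C$. The mappings
$$V_s=(2-\kappa_s)J_s+(\kappa_s-1)u$$
are nonexpansive self-mappings of $C$, and $V_s-J_s\to0$ uniformly. Lemma 2.2(b) therefore shows that $Z$ is convex. It also shows that $Z$ contains the weak limit in the statement, since this limit lies in $\overline{\operatorname{co}}\{p_i:i\in U\}$ for every $U\in\mathcal U$. The set $F(\mathcal T)$ is closed and contained in $Z$. It remains to prove $Z\subset F(\mathcal T)$.

Fix $t\in G$. For $z\in Z$, put $y_s=J_sz$. Then $y_s\to z$ and $T_sy_s=2y_s-z\to z$. Continuity of $T_t$ gives

$$T_ty_s\to T_tz,\qquad T_sT_ty_s=T_{s+t}y_s\to T_tz. \tag{2.4}$$

Applying (2.2) to $T_s$ and the points $T_tz$, $T_ty_s$, we get $T_tz\in Z$.

Now let $z,w\in Z$. Apply (2.1) to $T_{s+t}$ at the points $J_sz$ and $J_{s+t}w$. By (2.4), the limit inequality is

$$\|z-w\|\le\|z-w+\lambda(z-T_tz)\|\quad(\lambda>0).$$

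For $0<\lambda\le1$ we may take $z=w+\lambda(T_tw-w)\in Z$. Dividing by $\lambda$ gives

$$\|T_tw-w\|\le\|(T_tw-w)-(T_tz-z)\|.$$

The right side tends to zero as $\lambda\to0$. Hence $T_tw=w$. □

## 3. Existence results in Hilbert spaces

**Theorem 3.1.** *Let $C$ be a nonempty bounded closed convex subset of a real Hilbert space $H$. Let $\mathcal T$ be a commutative asymptotically pseudo-contractive semigroup of continuous self-mappings of $C$. Then $F(\mathcal T)$ is nonempty, closed and convex.*

*In particular, every continuous asymptotically pseudo-contractive mapping $T:C\to C$ has a fixed point.*

*Proof.* By Lemma 2.5, it suffices to find a sequence satisfying (2.3). Put $D=\widetilde C$ and $d=\operatorname{diam}C$.

Let $\Sigma$ be the set of sequences $g=(s_i)$ in $G_1$ such that $\{i:s_i\in G_m\}\in\mathcal U$ for every $m$. It is a nonempty commutative semigroup under termwise addition, and we write its operation multiplicatively. It acts on $C^{\mathbb N}$ by $g\mathbf x=(T_{s_i}x_i)$.

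The class $[g\mathbf x]$ may depend on the representative $\mathbf x$. For $x\in D$ we therefore define

$$
\begin{aligned}
R_g(x)&=\{[g\mathbf x]:[\mathbf x]=x\}\subset D,\\
L(x)&=\{l\in\widetilde H:\langle l,y-x\rangle\ge0\text{ for all }y\in D\},\\
W_g(x)&=R_g(x)-x+L(x).
\end{aligned}
$$

Since $\lim_{\mathcal U}\kappa_{s_i}=1$,

$$\langle y-y',x-x'\rangle\le\|x-x'\|^2\quad\text{for }y\in R_g(x),\ y'\in R_g(x'). \tag{3.1}$$

Thus $A_g=-W_g$ is a monotone operator on $\widetilde H$ with domain $D$. Put $K_g=A_g^{-1}0$. The argument has seven steps, of which the first six show that the sets $K_g$ have a common point.

**Step 1.** *Each $A_g$ is maximal monotone. Moreover, let $g_1,\dots,g_r\in\Sigma$, $c_1,\dots,c_r>0$ and $x\in D$. Every element of $\sum_\nu c_\nu W_{g_\nu}(x)$ has the form*

$$\sum_{\nu=1}^r c_\nu([g_\nu\mathbf x]-x)+l, \tag{3.2}$$

*with $l\in L(x)$ and one and the same representative $\mathbf x$ of $x$.*

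Let $-B(x)$ be the set of vectors (3.2). Then $B$ is contained in the monotone operator $\sum_\nu c_\nu A_{g_\nu}$. By Lemma 2.4, both assertions follow if $I+B$ is onto.

Let $u=[u_i]\in\widetilde H$ and write $g_\nu=(s_{\nu,i})_i$. For $\mathcal U$-almost all $i$ we have $\sum_\nu c_\nu(\kappa_{s_{\nu,i}}-1)\le1$. For these $i$, the mapping

$$B_iy=y+\sum_\nu c_\nu(y-T_{s_{\nu,i}}y)-u_i$$

is continuous and monotone on $C$. Lemma 2.3(a) gives $x_i\in C$ with $\langle B_ix_i,y-x_i\rangle\ge0$ for all $y\in C$. Choose the remaining $x_i\in C$ arbitrarily, and put $x=[x_i]$ and $l=[B_ix_i]$. Then $l\in L(x)$ and

$$u=x+\sum_\nu c_\nu(x-[g_\nu\mathbf x])-l\in x+B(x).$$

This proves Step 1.

By Lemma 2.4, the sets $K_g$ and $W_g(x)$ are nonempty, closed and convex. Let $\mu_g(x)$ be the element of least norm in $W_g(x)$. Then $\|\mu_g(x)\|\le d$.

In Steps 2–5 we fix $g\in\Sigma$ and $p\in K_g$, and we move the origin of $\widetilde H$ to $p$. We abbreviate $L(0)$, $W_h(0)$ and $\mu_h(0)$ to $L$, $W_h$ and $\mu_h$. Let $\Delta$ be the closed convex cone generated by $D$. For $\zeta\in\Delta$ and $l\in L$ we have $\langle\zeta,l\rangle\ge0$, so

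$$\|\zeta\|^2+\|l\|^2\le\|\zeta+l\|^2,\qquad \|l\|^2\le\langle\zeta+l,l\rangle. \tag{3.3}$$

Since $0\in W_g$, the convex sets $MW_g$ increase with $M>0$. Define

$$\Gamma=\overline{\bigcup_{M>0}MW_g},\qquad \Gamma^*=\{v:\langle v,c\rangle\ge0\text{ for all }c\in\Gamma\},\qquad Q_h=W_h+\Gamma.$$

Then $\Gamma$ is a closed convex cone containing $L$. Hence $Q_h=(W_h\cap D)+\Gamma$. This set is closed and convex, because $W_h\cap D$ is weakly compact and convex. Monotonicity of $A_g$ gives $\langle v,e\rangle\ge0$ for $v\in W_g$ and $e\in K_g$. Therefore

$$K_g\subset\Gamma^*. \tag{3.4}$$

**Step 2.** *A decomposition and the basic inequality.*

Let $\theta\in[0,1]$, let $(h_j)$ be a sequence in $\Sigma$, and suppose that

$$w\in(1-\theta)Q_{h_j}+\theta Q_{gh_j}\quad\text{for all }j\ge1.$$

For some $M_j\ge j$, the set $(1-\theta)W_{h_j}+\theta W_{gh_j}+M_jW_g$ contains a point within $1/j$ of $w$. Apply Step 1 to this point, omitting any term with coefficient zero. We obtain $l_j\in L$ and a representative $\mathbf x^j$ of the origin such that

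$$q_j=[g\mathbf x^j],\qquad y_j=[h_j\mathbf x^j],\qquad y_j'=[gh_j\mathbf x^j]$$

satisfy

$$\|w-(1-\theta)y_j-\theta y_j'-M_jq_j-l_j\|\le1/j. \tag{3.5}$$

Because a single representative is used and $gh_j=h_jg$,

$$y_j\in R_{h_j}(0),\qquad y_j'\in R_{gh_j}(0)\cap R_{h_j}(q_j)\cap R_g(y_j). \tag{3.6}$$

By (3.5), the sequence $(M_jq_j+l_j)$ is bounded. By (3.3), so are $(M_jq_j)$ and $(l_j)$. Hence $q_j\to0$ and $M_j\|q_j\|^2\to0$. Pass to a subsequence such that

$$y_j\rightharpoonup y\in D,\quad y_j'\rightharpoonup y'\in D,\quad M_jq_j\rightharpoonup c\in\Gamma\cap\Delta,\quad l_j\rightharpoonup l\in L.$$

Then

$$w=(1-\theta)y+\theta y'+c+l. \tag{3.7}$$

We claim that, *if $l$ is orthogonal to $D$, then*

$$\langle a,y-z\rangle\le\theta d^2+\langle y-y',w-z\rangle\quad\text{for all }z\in D,\ a\in A_g(z). \tag{3.8}$$

In this case $\langle w,l\rangle=\|l\|^2$ by (3.7). By (3.3) and (3.5),
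$$\limsup_j\|l_j\|^2\le\langle w,l\rangle=\|l\|^2.$$
Thus $l_j\to l$ strongly, and $\langle y_j-y_j',l_j\rangle\to0$.

Next, (3.6) and (3.1), applied to $h_j$, give $\langle y_j'-y_j,q_j\rangle\le\|q_j\|^2$. Hence, by (3.5),

$$
\begin{aligned}
\langle y_j-y_j',y_j-w\rangle
&=\theta\|y_j-y_j'\|^2+M_j\langle y_j'-y_j,q_j\rangle-\langle y_j-y_j',l_j\rangle+o(1)\\
&\le\theta d^2+o(1).
\end{aligned}
$$

Finally, $y_j-y_j'\in A_g(y_j)$ by (3.6). Monotonicity gives

$$\langle a,y_j-z\rangle\le\langle y_j-y_j',y_j-z\rangle\le\theta d^2+\langle y_j-y_j',w-z\rangle+o(1),$$

and (3.8) follows.

**Step 3.** *For every $h\in\Sigma$, we have $Q_{gh}\subset Q_h$, and $\mu_h$ is the element of least norm in $Q_h$.*

We use Step 2 with $h_j=h$ for all $j$. By (3.6), $y_j\in W_h$ and $y_j'-q_j\in W_h(q_j)$. Since $q_j\to0$, Lemma 2.4(a) gives $y,y'\in W_h$.

First take $\theta=1$ and $w\in Q_{gh}$. Then $w=y'+c+l\in Q_h$, which proves the inclusion.

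Next take $\theta=0$, and let $w$ be the element of least norm in $Q_h$. Then $\langle x,w\rangle\ge\|w\|^2$ for all $x\in Q_h$. Since $w+\Gamma\subset Q_h$, we also have $w\in\Gamma^*$. Pairing $w=y+c+l$ with $w$ now gives

$$\langle y,w\rangle=\|w\|^2\le\langle y',w\rangle,\qquad\langle c,w\rangle=\langle l,w\rangle=0.$$

By (3.3), $\|l\|^2\le\langle w,l\rangle=0$, so (3.8) applies. With $z=0$ and $a=-v$, where $v\in W_g$, it yields

$$-\langle v,y\rangle\le\langle y-y',w\rangle\le0.$$

Thus $y\in\Gamma^*$, and
$$0\le\langle y,c\rangle=\langle w-c,c\rangle=-\|c\|^2.$$
Hence $w=y\in W_h$. As $W_h\subset Q_h$, we conclude that $w=\mu_h$.

**Step 4.** *Fix $h\in\Sigma$ and put $Q=\bigcap_{n\ge0}Q_{g^nh}$. Then $Q\ne\emptyset$, and every face of $Q$ meets $K_g$.*

Here $g^0h=h$. A *face* is a nonempty closed convex set $\Phi\subset Q$ with the following property: if $x_0,x_1\in Q$ and $(1-t)x_0+tx_1\in\Phi$ for some $0<t<1$, then $x_0,x_1\in\Phi$.

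The closed convex sets $Q_{g^nh}$ decrease and meet the weakly compact set $D$, so $Q\ne\emptyset$. Each $w\in Q$ can be written as $b_n+c_n$ with $b_n\in Q_{g^nh}\cap D$ and $c_n\in\Gamma$. Taking a weak cluster point of $(b_n)$, we obtain

$$Q=(Q\cap D)+\Gamma. \tag{3.9}$$

Since $x+c$ is the midpoint of $x$ and $x+2c$, every face $\Phi$ satisfies

$$x\in Q,\quad c\in\Gamma,\quad x+c\in\Phi\quad\Longrightarrow\quad x\in\Phi. \tag{3.10}$$

We now argue as in the Krein–Milman theorem. By (3.9) and (3.10), every face meets $D$. By weak compactness and Zorn's lemma, every face contains a minimal face. Also, for $v\in\Gamma^*$, the functional $\langle v,\cdot\rangle$ has the same infimum on a face $\Phi$ as on $\Phi\cap D$. It therefore attains that infimum, and its minimizers on $\Phi$ form a face of $Q$.

It suffices to consider a minimal face $\Phi$. Every $v\in\Gamma^*$ gives a constant functional on $\Phi$. By the bipolar theorem,

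$$\Phi-\Phi\subset N:=(\Gamma^*)^\perp=\Gamma\cap(-\Gamma).$$

If $x\in\Phi$ and $v\in N$, then $x\pm v\in Q$, and hence $x\pm v\in\Phi$. Thus $\Phi$ is a translate of the closed subspace $N$.

Let $z\in D$, $a\in A_g(z)$ and $0<\theta<1$. Let $w$ be the point of $\Phi$ nearest to $z$, so that $w-z\perp N$. Apply Step 2 to $w$ with $h_j=g^jh$. By (3.6) and Step 3, the weak limits $y,y'$ belong to $Q$. By (3.7) and (3.10), both $w-l$ and $(1-\theta)y+\theta y'$ belong to $\Phi$. Therefore

$$y,y'\in\Phi\cap D,\qquad y-y'\in N,\qquad l\in N.$$

We check that $l\perp D$. Since $-l\in\Gamma\subset\overline{\Delta+L}$, there are $\zeta_n\in\Delta$ and $l_n'\in L$ with $\zeta_n+(l_n'+l)\to0$. By (3.3), $l_n'+l\to0$. Thus both $l$ and $-l$ belong to $L$, as required.

Now (3.8) gives $\langle a,y-z\rangle\le\theta d^2$. Since $\theta$ was arbitrary,

$$\min_{y\in\Phi\cap D}\langle a,y-z\rangle\le0\quad\text{for all }z\in D,\ a\in A_g(z). \tag{3.11}$$

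Choose $u\in\Phi\cap D$ and $e\in K_g$ realizing the distance between these two weakly compact convex sets. By Lemma 2.4(b), $z_\lambda=(I+\lambda A_g)^{-1}u\to e$. Apply (3.11) to $(u-z_\lambda)/\lambda\in A_g(z_\lambda)$, multiply by $\lambda$, and let $\lambda\to\infty$. We get

$$\min_{y\in\Phi\cap D}\langle u-e,y-e\rangle\le0.$$

The left side equals $\|u-e\|^2$, because $u$ is the point of $\Phi\cap D$ nearest to $e$. Hence $u=e\in\Phi\cap K_g$.

**Step 5.** *The sequence $(\mu_{g^nh})_n$ converges strongly to a point of $K_g$.*

For $n\ge m$, Step 3 gives

$$\|\mu_{g^nh}-\mu_{g^mh}\|^2\le\|\mu_{g^nh}\|^2-\|\mu_{g^mh}\|^2.$$

The norms are bounded by $d$, so the sequence converges. Its limit is the element of least norm in $Q$.

By Step 4, $Q\cap K_g\ne\emptyset$. Let $e$ be its element of least norm. By (3.4), $e\in\Gamma^*$, so the minimizers of $\langle e,\cdot\rangle$ on $Q$ form a face. This face contains a point $e'\in K_g$. Hence

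$$\langle e,x\rangle\ge\langle e,e'\rangle\ge\|e\|^2\quad\text{for all }x\in Q.$$

Thus $e$ is the element of least norm in $Q$, which proves Step 5.

We return to the original origin. For all $g,h\in\Sigma$ and $p\in K_g$, we have shown that

$$\|\mu_{g^nh}(p)-\mu_h(p)\|^2\le\|\mu_{g^nh}(p)\|^2-\|\mu_h(p)\|^2\quad(n\ge0), \tag{3.12}$$

$$p+\lim_{n\to\infty}\mu_{g^nh}(p)\in K_g. \tag{3.13}$$

Moreover, if $p+\tau v\in K_g$ for some $\tau>0$, then (3.4) and the inclusion in Step 3 give

$$\inf_{w\in W_h(p)}\langle w,v\rangle\le\inf_{w\in W_{gh}(p)}\langle w,v\rangle. \tag{3.14}$$

**Step 6.** $\bigcap_{g\in\Sigma}K_g\ne\emptyset$.

By weak compactness and induction, it suffices to assume that $K=K_{g_1}\cap\dots\cap K_{g_r}$ is nonempty and to show that it meets $K_h$ for every $h\in\Sigma$.

For $\alpha\in\{0,1,2,\dots\}^r$, write $R_\alpha,W_\alpha,\mu_\alpha$ for the objects associated with $g_1^{\alpha_1}\cdots g_r^{\alpha_r}h$. Order the indices coordinatewise. Let $x\in K$ and $\alpha\le\beta$. Changing one coordinate at a time and using (3.12) and the Cauchy–Schwarz inequality, we obtain

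$$\|\mu_\beta(x)-\mu_\alpha(x)\|^2\le r\big(\|\mu_\beta(x)\|^2-\|\mu_\alpha(x)\|^2\big).$$

The norms are nondecreasing and bounded by $d$. Hence the net $(\mu_\alpha(x))$ converges strongly to a vector $\mu(x)$, and

$$\|\mu_h(x)\|\le\|\mu(x)\|. \tag{3.15}$$

By (3.13), for each $\nu$ and $\alpha$, the distance from $x+\mu(x)$ to $K_{g_\nu}$ is at most $\sup_{\beta\ge\alpha}\|\mu_\beta(x)-\mu(x)\|$. Therefore $x+\mu(x)\in K$.

Each $-\mu_\alpha$ is monotone, and so is $-\mu$. Lemma 2.3(b) gives $p\in K$ with

$$\langle\mu(x),x-p\rangle\le0\quad\text{for all }x\in K.$$

Put $v=\mu(p)$ and $p_t=p+tv$ for $0<t<1$. Then $p_t\in K$ and $\langle\mu(p_t),v\rangle\le0$. Since $p_t+(1-t)v\in K$, we may apply (3.14) repeatedly at $p_t$. For $\beta\ge\alpha$ this gives

$$\inf_{w\in W_\alpha(p_t)}\langle w,v\rangle\le\inf_{w\in W_\beta(p_t)}\langle w,v\rangle\le\langle\mu_\beta(p_t),v\rangle.$$

Passing to the limit in $\beta$, we see that the first infimum is at most zero. Also, $\langle l,v\rangle\ge0$ for $l\in L(p_t)$. Hence there is $w_t\in R_\alpha(p_t)-p_t$ with $\langle w_t,v\rangle\le t$, and necessarily $\|w_t\|\le d$.

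Let $t\to0$ along a sequence for which $w_t$ converges weakly. By Lemma 2.4(a), the limit $w$ belongs to $W_\alpha(p)$. It satisfies $\|w\|\le d$ and $\langle w,v\rangle\le0$. Consequently,

$$\|\mu_\alpha(p)\|^2\le\langle w,\mu_\alpha(p)\rangle\le d\,\|\mu_\alpha(p)-v\|.$$

Taking the limit in $\alpha$ gives $v=0$. By (3.15), $\mu_h(p)=0$, so $p\in K\cap K_h$.

**Step 7.** *If $p=[p_i]\in\bigcap_gK_g$, then $(p_i)$ satisfies (2.3).*

Let $g=(s_i)\in\Sigma$. Since $0\in W_g(p)$, there are a representative $\mathbf x$ of $p$ and $l\in L(p)$ with $[g\mathbf x]-p+l=0$. Pairing with $l$ gives $l=0$. Thus $[T_{s_i}x_i]=[x_i]=[p_i]$, and (2.2) yields

$$\lim_{\mathcal U}\|J_{s_i}p_i-p_i\|=0\quad\text{for every }(s_i)\in\Sigma. \tag{3.16}$$

Suppose that (2.3) fails. Then there are $\varepsilon>0$ and $t_m\in G_m$ such that

$$U_m=\{i:\|J_{t_m}p_i-p_i\|>\varepsilon\}\in\mathcal U\quad\text{for all }m.$$

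For $i\in U_1$, let $m(i)$ be the largest $m\le i$ with $i\in U_m$. Put $m(i)=1$ for the other $i$. Then $m(i)\ge m$ on $U_1\cap U_m\cap[m,\infty)$, so $(t_{m(i)})_i\in\Sigma$. But $\|J_{t_{m(i)}}p_i-p_i\|>\varepsilon$ on $U_1$, which contradicts (3.16).

Thus (2.3) holds, and Lemma 2.5 finishes the proof. □

Theorem 3.1 has the following consequences.

**Corollary 3.2.** *Let $C$ be a nonempty bounded closed convex subset of $H$.*

(a) *For every $0\le k<1$, each asymptotically $k$-strict pseudo-contractive mapping $S:C\to C$ has a fixed point.*

(b) *Every commuting family of continuous asymptotically pseudo-contractive self-mappings of $C$ has a common fixed point.*

*Proof.* Condition (1.1) implies (1.2) and the Lipschitz continuity of $S$ (see [12]), which gives (a).

For (b), the common fixed point set of finitely many members is closed, convex and invariant under every other member. By induction and Theorem 3.1, it is nonempty. Weak compactness completes the proof. □

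We next give a criterion for the standing hypothesis of [19]. The conditions imposed there on the bifunction $F:C\times C\to\mathbb R$ are that it vanishes on the diagonal, is monotone, is upper hemicontinuous in its first variable, and is convex and lower semicontinuous in its second.

**Corollary 3.3.** *Let $C\subset H$ be nonempty, closed and convex, let $F$ satisfy these conditions, and let $S:C\to C$ be continuous and asymptotically pseudo-contractive. Then $F(S)\cap EP(F)\ne\emptyset$ if and only if $EP(F)$ contains a nonempty bounded closed convex set $B$ with $S^n(B)\subset B$ for all large $n$.*

*In particular, a common solution exists if $C$ is bounded and $S(EP(F))\subset EP(F)$.*

*Proof.* For necessity, take $B$ to consist of one common solution. For sufficiency, apply Theorem 3.1 to $\{S^n|_B:n\ge n_0\}$ with $n_0$ large. It gives $p\in B$ with $S^{n_0}p=S^{n_0+1}p=p$, so $Sp=p$.

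By [5], $EP(F)$ is the fixed point set of a nonexpansive self-mapping of $C$. If $C$ is bounded, $EP(F)$ is therefore nonempty, bounded, closed and convex, and we may take $B=EP(F)$. □

Two examples show that neither continuity nor the form of (1.2) can be dispensed with.

**Example 3.4.** On $[0,1]$, let $T0=1$ and $Tx=x/2$ for $x>0$. Then (1.2) holds with $k_n=1$, but $T$ has no fixed point.

Qin, Cho and Kim [17] call $T$ *asymptotically pseudo-contractive in the intermediate sense* if, for some $k_n\to1$,

$$\limsup_{n\to\infty}\sup_{x,y\in C}\big(\langle T^nx-T^ny,x-y\rangle-k_n\|x-y\|^2\big)\le0.$$

**Example 3.5.** *Let $C=\{x\in\ell_2:\|x\|\le1,\ x_i\ge0\text{ for all }i\}$. There is a Lipschitzian mapping $T:C\to C$ without fixed points such that*

$$\langle T^nx-T^ny,x-y\rangle\le2\varepsilon_n\quad(x,y\in C),\qquad\varepsilon_n=e^{-n/2}+\sqrt{n2^{-n}}.$$

*Proof.* As in the classical examples of Kakutani and Baillon (see [9]), we map into the sphere and then shift. Our shift also moves mass toward the tail.

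Let $C_1=\{x\in C:\|x\|=1\}$ and $b(x)=x+(1-\|x\|)e_1$. Then $2^{-1/2}\le\|b(x)\|\le1$ on $C$. Hence $Rx=b(x)/\|b(x)\|$ is a Lipschitzian retraction of $C$ onto $C_1$, and $Rx\ge x$ coordinatewise.

For $u\in C_1$, put $\sigma_i(u)=\sum_{j\le i}u_j^2$, with $\sigma_i=0$ for $i\le0$. Define $Vu\in C_1$ by

$$\sigma_i(Vu)=\sigma_{i-1}(u)^2.$$

Then $(Vu)_1=0$, and $(Vu)_{i+1}$ is the Euclidean norm of the family $\{u_ju_{j'}:\max(j,j')=i\}$. Therefore

$$\|Vu-Vv\|\le\|u\otimes u-v\otimes v\|\le2\|u-v\|.$$

So $T=VR$ is Lipschitzian. Moreover, $T^n=V^nR$ and $\sigma_i(V^nu)=\sigma_{i-n}(u)^{2^n}$.

Let $u=Rx$ and $\delta=n2^{-n}$. Let $m$ be the least index with $\sigma_m(u)\ge1-\delta$. Splitting the inner product after the $m$-th coordinate gives

$$
\begin{aligned}
\langle T^nx,x\rangle\le\langle V^nu,u\rangle
&\le\sigma_m(V^nu)^{1/2}+(1-\sigma_m(u))^{1/2}\\
&\le(1-\delta)^{2^{n-1}}+\sqrt\delta\le\varepsilon_n.
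\end{aligned}
$$

Since $\langle T^nx,y\rangle$ and $\langle T^ny,x\rangle$ are nonnegative, the asserted inequality follows. A fixed point $x$ would have norm one and would satisfy $1=\langle T^nx,x\rangle\le\varepsilon_n$ for all $n$, which is impossible. □

## 4. Existence results in uniformly convex spaces

Under uniform continuity, each fixed power of the mapping acts on the ultrapower as a single-valued mapping. The inner product is then no longer needed.

**Theorem 4.1.** *Let $C$ be a nonempty bounded closed convex subset of a uniformly convex Banach space $E$.*

(a) *If $\mathcal T$ is a commutative asymptotically pseudo-contractive semigroup of uniformly continuous self-mappings of $C$, then $F(\mathcal T)$ is nonempty, closed and convex. No common modulus of continuity is required.*

(b) *If $T:C\to C$ is uniformly continuous and asymptotically pseudo-contractive, then $T$ has a fixed point. Moreover, if $x_i\in C$, $x_i\rightharpoonup x$ and $x_i-Tx_i\to0$, then $Tx=x$.*

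*Proof.* (a) The formula $\widetilde T_t[x_i]=[T_tx_i]$ defines commuting uniformly continuous self-mappings of $\widetilde C$. Choose $s_i\in G_i$. The mapping $[x_i]\mapsto[J_{s_i}x_i]$ is well defined and nonexpansive on $\widetilde C$. By Lemma 2.2(a), its fixed point set $K$ is nonempty, closed and convex.

A point $x=[x_i]$ belongs to $K$ if and only if it has a representative $(y_i)$ with

$$[T_{s_i}y_i]=[y_i]=x. \tag{4.1}$$

Indeed, for necessity take $y_i=J_{s_i}x_i$, and for sufficiency use (2.2).

If (4.1) holds and $t\in G$, then

$$[T_{s_i}T_ty_i]=[T_tT_{s_i}y_i]=\widetilde T_tx=[T_ty_i].$$

Hence $\widetilde T_t(K)\subset K$ and $\widetilde T_tx=[T_{s_i+t}y_i]$. Apply (2.1) to $T_{s_i+t}$ and to representatives, as in (4.1), of two points of $K$. In the limit, $\widetilde T_t|_K$ satisfies (2.1) with $\kappa=1$.

By Lemmas 2.1 and 2.2(a), $\widetilde T_t$ therefore has a nonempty closed convex fixed point set in every nonempty closed convex $\widetilde T_t$-invariant subset of $K$. Commutativity, induction and weak compactness give a common fixed point $[p_i]$ of all the $\widetilde T_t$. For $s\in G_1$, (2.2) gives

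$$\|J_sp_i-p_i\|\le2\|T_sp_i-p_i\|, \tag{4.2}$$

and the right side tends to zero along $\mathcal U$. Lemma 2.5 proves (a).

(b) Existence follows from (a), applied to the powers of $T$. If $x_i-Tx_i\to0$, then uniform continuity gives $x_i-T^nx_i\to0$ for each $n$. By (4.2) with $x_i$ in place of $p_i$, the sequence $(x_i)$ satisfies (2.3). Its weak limit is a fixed point by Lemma 2.5. □

Since asymptotically nonexpansive mappings are Lipschitzian and asymptotically pseudo-contractive, we recover the classical results.

**Corollary 4.2** ([8, 21]). *Let $T$ be an asymptotically nonexpansive self-mapping of a nonempty bounded closed convex subset of a uniformly convex Banach space. Then $T$ has a fixed point, and $I-T$ is demiclosed at zero.*

**Remark 4.3.** Theorem 3.1 covers mappings none of whose powers is uniformly continuous. On the unit ball of $\ell_2$, let $(Tx)_n=\varphi_n(x_n)$, where

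$$\varphi_n(t)=t\quad(t\ge0),\qquad \varphi_n(t)=\min\{\tfrac12,\ n(-t-\tfrac12)^+\}\quad(t<0).$$

Then $|\varphi_n(t)|\le|t|$, and $t-\varphi_n(t)$ is nondecreasing. Thus $T$ is a continuous self-mapping of the ball, $T^2=T$, and (1.2) holds with $k_n=1$. However, $T$ sends $-\frac12e_n$ to $0$ and $-(\frac12+\frac1{2n})e_n$ to $\frac12e_n$.

We do not know whether continuity alone suffices in Theorem 4.1(a), or whether boundedness of $C$ in Theorem 3.1 can be replaced by the existence of a bounded orbit.
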